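# Lower Bounds for Repairing Infeasible Systems of Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** MinFs2$^=$ asks for a minimum weight set of equations $x_i-x_j=c_{ij}$ whose deletion makes a given system solvable. It is known to be polynomial on extension-parallel constraint graphs and NP-hard on series-parallel ones. We study how far exact algorithms can be extended when the constants are written in binary.

Our main result is a lower bound with a quadratic exponent, together with a matching algorithm. If no path of the constraint graph has more than $t$ arcs, an instance $I$ can be solved in time $|I|^{O(t^2)}$, whereas time $f(t)|I|^{O(t^{2-\varepsilon})}$ would give an algorithm for $K$-Clique with exponent $O(K^{1-\varepsilon/2})$. On graphs with $m$ arcs and $\zeta$ cycles, time $2^{O(\log^2(m+\zeta))}|I|^{O(1)}$ suffices. This exponent 2 cannot be lowered either, unless polynomial-size CNF formulas in $\nu$ variables can be decided in time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. On a minor-closed class, the problem is NP-hard if the class contains all doubled cycles or all crossed ladders, and polynomial otherwise. With interval domains, doubled paths are the only obstruction.

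## 1 Introduction

An unsolvable linear system can be repaired by giving up some of its constraints. One may minimize the weight given up (MinFs) or maximize the weight retained (MaxFs). Leithäuser, Krumke and Merkert [10] studied the versions MinFs2$^=$ and MaxFs2$^=$, in which all constraints read $x_i-x_j=c_{ij}$. Such a system is a graph with lengths on its arcs, and a repair must destroy every cycle of nonzero length.

Besides their approximation algorithms, the authors of [10] report two polynomially solvable cases: extension-parallel graphs and, when the variables are confined to intervals, trees. They also state that series-parallel graphs are already NP-hard. This leaves open which features of the graph make exact repair expensive, and how far the two polynomial cases can be enlarged. These questions, rather than the approximation ratios, are our subject.

Later work treats two-variable equations with the number of deletions as a parameter [4], the parameterized deletion of difference inequalities [1], and the maximization problem for constraints $a\le x_i-x_j\le b$ [8]. On the graph-theoretic side, the closest work is that of Ding, who characterized the minor-closed classes with polynomially many cycles [5] and with polynomially many paths [6]. We are not aware of an earlier classification of MinFs2$^=$ by graph classes, or of a lower bound whose exponent is superlinear in the length of a longest path.

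A cycle of $t$ bundles of parallel arcs encodes a $t$-term subset sum, which suggests an exponent linear in $t$. We show by reductions from Clique and satisfiability that the exponent is quadratic, both in the length of a longest path and in the logarithm of the number of cycles. A single algorithm matches both bounds. We do not assume the Exponential Time Hypothesis, since a recent preprint [13] announces a refutation of its counting version. Lowering our exponent 2 would save a polynomial factor in the exponent for Clique or satisfiability, and we know of no such algorithm. We also exhibit a planar family, the crossed ladders, that is hard for a reason not present in series-parallel graphs. It completes the list of obstructions for minor-closed classes.

Section 2 fixes the notation, and Section 3 contains the lower bounds. Section 4 gives the matching algorithm. Section 5 classifies the minor-closed classes and gives a weaker classification of arbitrary classes. Section 6 treats interval domains.

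## 2 Preliminaries and Problem Definition

An instance $I$ consists of equations $x_i-x_j=c_{ij}$ with rational constants and rational weights $w_e\ge0$. Its binary encoding has length $|I|$. The *constraint graph* $G=(V,E)$ has an arc from $i$ to $j$ of length $c_{ij}$ for each equation. Paths and cycles are simple and may use an arc backwards, at the negated length. Two parallel arcs form a cycle.

A set of arcs is *consistent* if its equations have a common solution. This holds exactly when all its cycles have length zero. MaxFs2$^=$ asks for a heaviest consistent set and MinFs2$^=$ for its complement, so the two exact problems coincide.

Constraint graphs are assumed to be loopless and connected, with $n$ vertices and $m\ge2$ arcs. We write $\zeta$ for the number of cycles, $\pi$ for the number of paths (including single vertices), and $\mathrm{tw}$ for the treewidth. Minors ignore directions and keep parallel arcs. Logarithms are binary.

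We use two simple transformations.

- **Vector lengths.** Lengths may be vectors in $\mathbb Z^d$ with entries of absolute value at most $L$. Replacing $v$ by $\sum_j v_j(mL+1)^j$ does not change which cycles have length zero, so it preserves the consistent sets.
- **Unit weights.** An arc of length $\lambda$ and integer weight $w\geq 1$ may be replaced by $w$ parallel paths, each with two unit-weight arcs of lengths $\lambda$ and $0$. This preserves the optimum of MinFs2$^=$. Applied to all arcs, it makes the graph simple and bipartite.

Three families of graphs will be needed.

- The *doubled path* $B_t$ is a path with $t$ arcs, each of them doubled.
- The *doubled cycle* $D_t$, for $t\ge3$, is a cycle with $t$ arcs, each of them doubled.
- The *crossed ladder* $X_t$ has layers $\{a_i,b_i\}$ for $0\le i\le t$. Its $i$-th *gap* consists of all four arcs from layer $i-1$ to layer $i$. It also has the two *end arcs* $a_0b_0$ and $a_tb_t$.

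In each family, smaller members are minors of larger ones. The graph $X_t$ is planar, being a 2-sum of copies of $K_4$.

An *ear* of a cycle $C$ is a path with two distinct ends on $C$ and with no inner vertex or arc on $C$.

Tree decompositions are rooted, and each node has at most two children. Every arc is assigned to one node whose bag contains its ends, with at most one arc per node. For a node $z$, let $V_z$ be its bag and $E_z$ the set of arcs assigned within its subtree. A vertex incident with both $E_z$ and $E\setminus E_z$ lies in $V_z$.

## 3 Complexity of MinFs2$^=$ and MaxFs2$^=$

**Theorem 1.** *Let $0<\varepsilon<1$, and restrict MinFs2$^=$ to unit weights and simple bipartite graphs.*

*(a) Suppose the instances in which no path has more than $t$ arcs can be solved in time $f(t)|I|^{O(t^{2-\varepsilon})}$. Then a $K$-clique in an $N$-vertex graph can be detected in time $f'(K)N^{O(K^{1-\varepsilon/2})}$ for some function $f'$.*

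*(b) Suppose the instances with $\zeta\le m$ can be solved in time $2^{O((\log|I|)^{2-\varepsilon})}$. Then satisfiability of CNF formulas with $\nu$ variables and $\nu^{O(1)}$ clauses can be decided in time $2^{O(\nu^{1-\varepsilon/3})}$.*

Both parts come from one construction. A *list formula* has variables $Y_{ij}$, for $i\in[k]$ and $j\in[q]$, with values in $[N]$. Each of its $M$ clauses $\gamma$ has the form
$$\bigvee_{i,j}\,(Y_{ij}\in A^\gamma_{ij}),$$
where the sets $A^\gamma_{ij}\subseteq[N]$ are not all empty.

We store a whole row of $q$ variables in the value of one hub vertex. Clauses are attached to the hubs, much as in the hardness proof for list coloring in [7]. Each clause reads a hub through its own subset-sum chain. All chains end in one root, so a path can visit only a few of them.

**Lemma 1.** *Satisfiability of a list formula reduces, in time polynomial in $k,q,N,M$, to MinFs2$^=$ with unit weights on a simple bipartite graph in which every path has at most $8(k+q)$ arcs.*

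*Proof.* We first use weights and vector lengths. Let $u_j$ and $g_{ij}$, for $i\in[k]$ and $j\in[q]$, be distinct unit vectors. We call the $g_{ij}$ *tags*.

Create a root $o$, hubs $h_1,\dots,h_k$, and a vertex $v_\gamma$ for every clause. Join each hub and each clause vertex to $o$ by its own *chain*. This is a path of $q$ steps, where each step is a bundle of parallel arcs directed towards $o$. The lengths are as follows.

- Step $j$ of a hub chain has an arc of length $au_j$ for each $a\in[N]$.
- Step $j$ of the chain of $v_\gamma$ has an arc of length $au_j+g_{i'j'}$ for each $a\in[N]$ and each tag $g_{i'j'}$, except when $j'=j$ and $a\notin A^\gamma_{i'j}$.

For all $\gamma,i,j$, add a *test arc* from $v_\gamma$ to $h_i$ of length $qg_{ij}$. Test arcs have weight 1, and chain arcs have weight $W=kqM+1$. There are $S=q(k+M)$ steps in total. We claim that the formula is satisfiable if and only if equations of total weight at least $SW+M$ can be satisfied. Throughout, we normalize $x_o=0$.

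Let $(a_{ij})$ be a satisfying assignment. In step $j$ of the chain of $h_i$, satisfy the arc of length $a_{ij}u_j$. For a clause $\gamma$, choose $(i,j)$ with $a_{ij}\in A^\gamma_{ij}$. In each step $j'$ of its chain, satisfy the arc of length $a_{ij'}u_{j'}+g_{ij}$, which exists by this choice. Then $x_{v_\gamma}-x_{h_i}=qg_{ij}$, so a test arc of $\gamma$ is satisfied too. The total weight is $SW+M$.

Conversely, suppose $x$ satisfies weight at least $SW+M$. The arcs of a step have distinct lengths, so at most one of them is satisfied. The test arcs together weigh less than $W$, so every step has exactly one satisfied arc. In particular,
$$x_{h_i}=\sum_j a_{ij}u_j\qquad\text{for some }a_{ij}\in[N].$$
If the test arc $(\gamma,i,j)$ is satisfied, then
$$x_{v_\gamma}=\sum_{j'}a_{ij'}u_{j'}+qg_{ij}. \tag{1}$$
Hence all $q$ satisfied arcs in the chain of $v_\gamma$ carry the tag $g_{ij}$, and the one in step $j$ has length $a_{ij}u_j+g_{ij}$. Since this arc exists, $a_{ij}\in A^\gamma_{ij}$. Equation (1) can hold for only one pair $(i,j)$, so each clause has at most one satisfied test arc. At least $M$ test arcs are satisfied, and therefore $(a_{ij})$ satisfies every clause.

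It remains to bound the paths. After deleting $o$, the rest of each chain is attached to the graph at a single vertex. A path avoiding $o$ thus has at most $q-1$ chain arcs at either end. It has at most $2k$ test arcs, since each of them meets a hub. An arbitrary path therefore has at most $2(2k+2q-2)+2=4(k+q)-2$ arcs.

Finally, apply the two transformations of Section 2. A path in the new graph is a subdivided old path with at most one extra arc at either end, so it has at most $8(k+q)$ arcs. □

*Proof of Theorem 1.* (a) Take $K$ variables ranging over the $N$ vertices. For any two variables $Y,Y'$ and any equal or nonadjacent vertices $a,a'$, add the clause $(Y\ne a)\vee(Y'\ne a')$. This formula is satisfiable exactly when there is a $K$-clique. Pad it with unused variables and apply Lemma 1 with $k=q=\lceil\sqrt K\rceil$. We obtain $|I|=N^{O(1)}$ and $t=16\lceil\sqrt K\rceil$, which gives the claim.

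(b) A CNF formula is a list formula with $N=2$. Apply Lemma 1 with $k=q=\lceil\sqrt\nu\rceil$. The graph has $m_0=\nu^{O(1)}$ arcs. Its cycles have at most $16k+1$ arcs, so there are at most $m_0^{16k+1}$ of them. Attach that many pendant arcs. The optimum does not change, and now $\zeta\le m$ and $\log|I|=O(\sqrt\nu\log\nu)$. The claim follows from $(\sqrt\nu\log\nu)^{2-\varepsilon}=O(\nu^{1-\varepsilon/3})$. □

We turn to NP-hardness. The first case below is the natural reduction from Partition, the problem also used for series-parallel graphs in [10, Theorem 3].

**Theorem 2.** *MinFs2$^=$ with unit weights is NP-hard on doubled cycles and on crossed ladders.*

*Proof.* A connected graph has a consistent set of $n$ arcs if and only if it has a cycle of length zero. Indeed, any $n$ arcs contain a cycle, and any cycle extends to a connected spanning subgraph with no other cycle.

Let $p_1,\dots,p_r$, with $r\ge3$, be positive integers with sum $P$. Partition asks whether $\sum_i\pm p_i=0$ for some choice of signs.

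In $D_r$, direct all arcs the same way around, and give the $i$-th pair the lengths $p_i$ and $-p_i$. The two-arc cycles have nonzero length. The lengths of the other cycles are exactly the signed sums.

In $X_r$, give the two arcs of gap $i$ that enter $a_i$ the length $p_i$, and give all other arcs the length 0. Then add $3^iP$ to the lengths of $a_{i-1}b_i$ and $b_{i-1}a_i$. The length of a cycle has the form
$$P\sum_{i=1}^r\lambda_i3^i+\rho,\qquad|\rho|\le2P .$$
A cycle crosses each gap equally often in both directions. There are three cases:

- $\lambda_i=0$ if it uses no arc or a perfect matching of gap $i$;
- $\lambda_i=\pm1$ if it uses exactly two arcs of the gap and they are adjacent;
- $\lambda_i=\pm2$ if it uses all four arcs.

If some $\lambda_i$ is nonzero, the least such index shows that $\sum_i\lambda_i3^i$ is a nonzero multiple of 3. The length is then nonzero.

A cycle of length zero thus uses a perfect matching in every gap that it meets. Since its vertices have degree two, it meets all gaps and contains both end arcs. So it consists of an outgoing and a returning strand. Its length is $\sum_i\pm p_i$, where the $i$-th sign records which strand contains $a_i$. Every choice of signs is realized by such a cycle. □

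The second family is not a consequence of the first.

**Proposition 1.** *No crossed ladder has a $D_6$ minor.*

*Proof.* The graph $D_6$ contains a six-cycle with every second arc doubled. This subgraph has maximum degree three, so a $D_6$ minor would yield a subdivision of it. We would obtain a cycle $C$ with three ears whose ends bound three disjoint subpaths of $C$.

A cycle of $X_t$ with at least six vertices consists of two strands that cover a range of consecutive layers. They are joined on either side by a *turn*, which is an end arc or a single vertex of the next layer. Every ear either joins the two strands or ends at a turning vertex. Hence each of the three disjoint subpaths contains one of the two turns, which is impossible. □

## 4 Exact Algorithm for MinFs2$^=$ on Graphs with Few Cycles

We now show that both exponents in Theorem 1 are attained.

**Theorem 3.** *MinFs2$^=$ can be solved in time $(m+\zeta)^{O(\mathrm{tw})}|I|^{O(1)}$. In particular, it can be solved in time $2^{O(\log^2(m+\zeta))}|I|^{O(1)}$, and in time $m^{O(t^2)}|I|^{O(1)}$ if no cycle has more than $t\geq 2$ arcs.*

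The proof needs two lemmas.

**Lemma 2.** *Every graph satisfies $\mathrm{tw}\le2+\log(\zeta+1)$.*

*Proof.* The treewidth is attained on a block. It therefore suffices to show that in a 2-connected graph $H$ of treewidth at least $k\ge2$, every arc $e$ lies on at least $2^{k-2}$ cycles. We use induction on the number of vertices. The case $k=2$ is clear, so let $k\ge3$. Then $H$ has at least four vertices.

Suppose $H$ is the union of arc-disjoint graphs $H_1,H_2$ that share only two vertices $a,b$ and each have a further vertex. The graphs $H_i+ab$, each with a new arc $ab$, are 2-connected. One of them, say $H_1+ab$, has treewidth at least $k$. Fix an $a$–$b$ path in $H_2$, chosen through $e$ if $e\in H_2$. Apply induction in $H_1+ab$ to $e$ if $e\in H_1$, and to the new arc otherwise. Replacing the new arc by the fixed path gives the required cycles.

Otherwise $H$ is 3-connected. Let $e=uv$, and let $a,a'$ be distinct neighbors of $u$ other than $v$. The graph $H-u$ is 2-connected and has treewidth at least $k-1$. Adding a new arc $av$ and applying induction shows that $H-u$ has at least $2^{k-3}$ paths from $a$ to $v$. The same holds for $a'$. These paths close to $2^{k-2}$ distinct cycles through $e$. □

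We cannot simply tabulate all possible differences between the vertices of a bag. An ordinary ladder has $O(m^2)$ cycles but may have exponentially many path lengths. We record only the differences that can matter to a cycle.

**Definition 1.** *Let $\Lambda$ be the set of lengths of subpaths of cycles of $G$, taken in both directions. The* signature *of a consistent set $F\subseteq E_z$ is the set of triples $(u,v,\lambda)$ such that $u,v\in V_z$ are distinct, $\lambda\in\Lambda$, and $F$ contains a $u$–$v$ path of length $\lambda$.*

**Lemma 3.** *Let $F,F'\subseteq E_z$ be consistent sets with the same signature, and let $R\subseteq E\setminus E_z$. If $F\cup R$ is consistent, then so is $F'\cup R$.*

*Proof.* Let $x$ solve $F\cup R$, and consider a cycle in $F'\cup R$. If it lies in $F'$, its length is zero. Otherwise each of its maximal subpaths in $F'$ has distinct ends $u,v\in V_z$ and a length $\lambda\in\Lambda$. Since the signatures agree, $\lambda=x_u-x_v$. The arcs in $R$ are also satisfied by $x$, so the length of the cycle telescopes to zero. □

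**Algorithm 1** (Exact algorithm for MinFs2$^=$)

1. List all cycles and compute $\Lambda$.
2. Compute a tree decomposition with bags of size at most $\beta=O(\mathrm{tw})$.
3. For each node $z$, from the leaves upwards, form all unions of one set from the table of each child, with and without the arc assigned to $z$. Discard the inconsistent unions. Store one heaviest set of each signature in the table of $z$.
4. Return the complement of a heaviest set in the table of the root.

*Proof of Theorem 3.* We claim that in any consistent set $A$, the part $A\cap E_z$ can be replaced by a set from the table of $z$ without losing consistency or weight. By induction, make this replacement for each child of $z$ in turn. The part inside $E_z$ is then one of the unions formed in Step 3. By Lemma 3, it can be replaced by the stored set with the same signature. At the root, the claim shows that the output is optimal.

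Step 1 takes time polynomial in $|I|+\zeta$ [11] and gives $|\Lambda|\le2n^2\zeta$. Step 2 takes time $2^{O(\mathrm{tw})}|I|^{O(1)}$ [9].

The pairs occurring in a signature form a graph on $V_z$. Their values are differences $x_u-x_v$ of one solution $x$, so they are determined by the values on a spanning forest of that graph. A table therefore has at most $2^{\beta^2}(|\Lambda|+1)^\beta$ entries. By Lemma 2, this is $(m+\zeta)^{O(\mathrm{tw})}$.

This proves the first bound, and Lemma 2 gives the second. If no cycle has more than $t$ arcs, then $\zeta\le m^t$, and $\mathrm{tw}\le t-1$ by a theorem of Birmelé [2]. This gives the third. □

## 5 Classification of Graph Classes

**Theorem 4.** *Let $\mathcal G$ be a minor-closed class. If $\mathcal G$ contains all doubled cycles or all crossed ladders, then MinFs2$^=$ is NP-hard on $\mathcal G$, even with unit weights. Otherwise it is solvable in polynomial time on $\mathcal G$.*

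Graphs without the prism $C_t\times K_2$ as a minor have treewidth $O(t^2)$ [3]. Contracting the rungs of this prism gives $D_t$, so
$$G\text{ has no }D_t\text{ minor}\quad\Longrightarrow\quad\mathrm{tw}=O(t^2). \tag{2}$$
It remains to count cycles. The qualitative characterization of minor-closed classes with polynomially many cycles is due to Ding [5]. We give a full proof of the following form, because Corollary 1 needs an exponent polynomial in $t$.

**Theorem 5.** *If $t\geq 3$ and $G$ has neither $D_t$ nor $X_t$ as a minor, then $\zeta\le(m+1)^{O(t^7)}$.*

We first find one cycle that can be rerouted in many separate places.

**Lemma 4.** *Let $G$ have a tree decomposition with bags of size at most $\beta$. Let $r\ge2$, put $T=(2\beta+1)^{2\beta}+1$, and let $s$ be an integer with $2^s>rT$. If $\zeta>(m+1)^{4rs}$, then there are cycles $C,C_1,\dots,C_r$ such that every $C_i$ contains an ear of $C$, and:*

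1. *for $i\neq j$, an ear in $C_i$ and an ear in $C_j$ share no arc and no inner vertex;*
2. *for $i\neq j$, the ends of every ear in $C_i$ lie on $C_j$;*
3. *no vertex is an end of ears in three of the cycles $C_i$.*

*Proof.* By the Sauer–Shelah lemma [12], a family of more than $(m+1)^d$ subsets of an $m$-element set shatters some set of size $d$. Hence there is a set $S$ of $4rs$ arcs such that every $U\subseteq S$ equals $Z_U\cap S$ for some cycle $Z_U$.

*Regions.* Go through the decomposition from the leaves upwards. Whenever the remaining part of a subtree holds at least $s$ arcs of $S$, cut it off as a piece. Each piece holds at most $2s-1$ arcs of $S$, and fewer than $s$ are left over. So there are at least $2r$ pieces.

At most half of the pieces have two or more pieces directly below them. Choose $r$ of the others, and let $R_1,\dots,R_r$ be their arc sets. The *boundary* of $R_i$ consists of the vertices incident with both $R_i$ and its complement. It is contained in two bags.

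*Types.* The cycles contained in $R_i$ form one type in $R_i$. Any other cycle meets $R_i$ in disjoint paths with ends on the boundary. Its type records the pairs of ends of these paths, and which boundary vertices are inner vertices of them. There are at most $T$ types.

Call $R_i$ *rigid* for a cycle $Z$ if all cycles of the same type have the same intersection with $R_i$. At most $T$ intersections arise in this way. For a uniformly random $U\subseteq S$, the set $U\cap R_i$ is uniform over at least $2^s$ possibilities. Thus $R_i$ is rigid for $Z_U$ with probability at most $T/2^s<1/r$.

So there is a cycle $C$ for which no $R_i$ is rigid. An empty intersection is rigid. Hence $C$ meets every $R_i$ and is contained in none.

*Rerouting.* Choose a cycle $Z_i$ of the same type as $C$ in $R_i$ but with a different intersection, and set
$$C_i=(C\setminus R_i)\cup(Z_i\cap R_i).$$
This replaces disjoint paths by disjoint paths with the same ends, and the new inner vertices avoid $C\setminus R_i$. So $C_i$ is a cycle. It differs from $C$ and shares an arc with $C$, so it contains an ear.

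The arcs of any ear in $C_i$ belong to $R_i$. The sets $C_i\cap R_i$ and $C\cap R_i$ meet the same boundary vertices. Consequently the inner vertices of the ear are not on the boundary, which proves 1.

Each end of the ear is incident with an arc of $C\cap R_i$. For a boundary vertex this follows from the type, and any other end has all its arcs in $R_i$. That arc also belongs to $C_j$, which proves 2. A vertex meets only two arcs of $C$, which proves 3. □

*Proof of Theorem 5.* We use two configurations, each of which contracts to $D_t$.

- **(A)** A cycle with $t$ internally disjoint ears whose ends bound $t$ disjoint subpaths of the cycle.
- **(B)** A subdivided ladder with $t+1$ rungs, together with a path from the first rung to the last that otherwise avoids the ladder. Here one contracts the rungs and the additional path.

Put $h=2t(2t+1)$ and $r=3t^2h$. By (2), Lemma 4 applies with $\beta=O(t^2)$ and $s=O(t^2\log t)$, so that $4rs=O(t^7)$. Suppose that $\zeta>(m+1)^{4rs}$, and choose an ear $P_i$ in each $C_i$. By properties 1 and 3, each of these ears meets at most two others. So $t^2h$ of them are pairwise disjoint.

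Order the vertices of $C$ linearly along the cycle. Each of the disjoint ears spans an interval. By (A), no $t$ of the intervals are pairwise disjoint, so $t-1$ points meet them all. Hence more than $th$ intervals have a common point.

Sort these intervals by their left ends, and apply the Erdős–Szekeres theorem to their right ends. After renumbering the ears and their cycles, with $P_i$ running from $a_i$ to $b_i$, we have
$$a_1<\dots<a_{t+1}<b_1<\dots<b_{t+1}\qquad\text{or}\qquad a_1<\dots<a_h<b_h<\dots<b_1 .$$
The first case is configuration (B), with $C[a_{t+1},b_1]$ as the additional path. So the second case holds, and the $P_i$ are the rungs of a ladder with rails $C[a_1,a_h]$ and $C[b_h,b_1]$.

For $1<i<h$, the graph $C-\{a_i,b_i\}$ has an *outer* part containing $a_1$ and an *inner* part containing $a_h$. By property 2, the cycle $C_i$ contains $a_1$ and $a_h$. It thus contains a path between them that avoids $P_i$. This path includes an ear $Q_i$ from the outer part to the inner part.

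Divide the rungs into $2t$ blocks of $2t+1$ consecutive rungs. Let $i$ be the middle index of a block. We claim that both ends of $Q_i$ lie in the window
$$C[a_{i-t},a_{i+t}]\cup C[b_{i+t},b_{i-t}].$$
If the inner end lay beyond rung $i+t$, then $Q_i$ and two stretches of $C$ would join $P_i$ to $P_{i+t}$ outside the ladder between them. This is configuration (B). The argument for the outer end is symmetric.

The $2t$ windows are disjoint. By (A), fewer than $t$ of their ears $Q_i$ have both ends on the same rail. So at least $t$ of them join the two rails. Each such $Q_i$ crosses $P_i$, because its ends lie on opposite sides of that rung.

Keep $C$ and $t$ of these crossing pairs, and contract the rails between consecutive pairs. The two stretches of $C$ that connect the rails become the end arcs. The result contracts to $X_t$, a contradiction. □

*Proof of Theorem 4.* The hardness is Theorem 2. In the other case, $\mathcal G$ omits both $D_t$ and $X_t$ for some $t$. By (2) and Theorem 5, its members have bounded treewidth and polynomially many cycles. Theorem 3 then gives polynomial time. □

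Without any closure assumption, we obtain a classification at the quasi-polynomial scale.

**Corollary 1.** *Let $\mathcal G$ be any class of connected graphs. If $\log(\zeta+1)\le(\log(m+2))^a$ holds on $\mathcal G$ for some constant $a$, then MinFs2$^=$ is solvable on $\mathcal G$ in quasi-polynomial time. If there is no such constant, a quasi-polynomial algorithm on $\mathcal G$ would give, for every $\varepsilon>0$ and infinitely many $N$, circuits of size $2^{N^\varepsilon}$ for $N$-bit instances of Partition.*

*Proof.* The first statement follows from Theorem 3.

For the second, fix $a$. Infinitely many $G\in\mathcal G$ satisfy $\log(\zeta+1)>(\log(m+2))^{7a+2}$. By Theorem 5, all sufficiently large ones have $D_N$ or $X_N$ as a minor, where $N=\lceil(\log m)^a\rceil$.

The instances of Theorem 2 with at most $N$ numbers can be placed on such a graph $G$. Give a spanning tree of each branch set length 0 and weight $m+1$ on every arc, and give the unused arcs weight 0. An optimal solution keeps all these trees, so it solves the instance on the minor.

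Build $G$ and the minor models into the circuit. The instance has size $m^{O(1)}$, so the circuit has size at most $2^{(\log m)^d}$, with $d$ independent of $a$. Now take $a>d/\varepsilon$. □

## 6 Extensions to Bounded Domains

In MinFs2$^=$-D, each variable $x_v$ must lie in a given interval $[a_v,b_v]$, and these restrictions cannot be deleted. Paths now take over the role of cycles.

**Theorem 6.** *MinFs2$^=$-D can be solved in time $(m+\pi)^{O(\mathrm{tw})}|I|^{O(1)}$. In particular, it can be solved in time $2^{O(\log^2(m+\pi))}|I|^{O(1)}$, and in time $m^{O(t^2)}|I|^{O(1)}$ if no path has more than $t$ arcs. Replacing the exponent 2 by $2-\varepsilon$ in these two bounds has the consequences stated in Theorem 1(b) and 1(a), respectively.*

*Proof.* Take an optimal solution. In each component of the retained subgraph, decrease all values by the same amount until some $x_u$ equals $a_u$. Every $x_v$ in that component then equals $a_u$ plus the length of a $v$–$u$ path. So each variable has at most $\pi$ candidate values. The usual dynamic program over assignments to the bags, restricted to candidates inside the domains, proves the first bound.

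The second bound follows from Lemma 2 and $\zeta\le m\pi$. The third follows from $\pi\le n+m^t$ and $\mathrm{tw}\le t$.

For the lower bounds, give every variable the domain $[-L,L]$, where $L$ is the sum of the absolute values of all lengths. This does not change the optimum. Before padding, the instances in the proof of Theorem 1(b) have $\pi=2^{O(\sqrt\nu\log\nu)}$. Both reductions therefore carry over. □

Finally, we determine how far the algorithm for trees in [10, Theorem 9] extends.

**Theorem 7.** *Let $\mathcal G$ be a minor-closed class. If $\mathcal G$ contains all doubled paths, then MinFs2$^=$-D is NP-hard on $\mathcal G$, even with unit weights. Otherwise it is solvable in polynomial time on $\mathcal G$.*

*Proof.* Let $p_1,\dots,p_r$ be positive integers with sum $P$. Give the $i$-th pair of arcs of $B_r$ the same direction and the lengths $p_i$ and $-p_i$. Give the two end vertices the domain $[0,0]$ and all others the domain $[-P,P]$. At most one arc of each pair can be retained, and $r$ arcs can be retained exactly when some signed sum of the $p_i$ vanishes. This proves hardness.

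Suppose instead that $\mathcal G$ omits $B_t$. Then it omits $D_{t+1}$, so its treewidth is bounded by (2). Ding [6] proved that in a minor-closed class omitting some doubled path, the number of paths is polynomial in $n+m$. Theorem 6 now gives polynomial time. □
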